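# A Residual Simulation Approach to Nonlinear Control without Resets or a Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of the system $s_{t+1}=W\phi(s_t,a_t)+z_t$ along one trajectory of length $T$. The features $\phi\in\mathbb R^d$ are known, the state lies in $\mathbb R^n$, and both $W$ and the law of the disturbances $z_t$ are unknown. This setting presents three challenges. The learner must plan without a noise model, identify $W$ without moment assumptions, and change policies without resetting the system.

We address them by replaying the residuals of logged transitions as simulated disturbances. For independent, identically distributed disturbances, the resulting algorithm has regret $\tilde O(Dd^{3/2}\sqrt{nT})$ against every policy of bias span at most $D$. It needs no stability, mixing or tail condition, and the smoothness of the noise enters only through a logarithm, which we show cannot be removed. We then prove that independence is essential. For $q$-wise independent disturbances with a known law, and $n,d=O(q)$, every algorithm can be forced to have linear regret up to time $2^q$. The same therefore holds for adversarial disturbances.

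## 1 Introduction

The model $s_{t+1}=W\phi(s_t,a_t)+z_t$ is a standard description of an unknown nonlinear system (Mania et al., 2022). Kakade et al. (2020) proved square-root regret for it when the system is reset after every episode and the disturbances are Gaussian. They left both the single-trajectory problem and more general disturbances to future work. Later papers removed the resets but kept a known noise law (Sukhija et al., 2024, 2025).

A queue or a reservoir offers neither resets nor a known noise law. This raises a basic question: *on a single trajectory, what must be assumed about the disturbances to obtain $\sqrt T$ regret with polynomial dependence on the dimensions?* We show that the shape of the law hardly matters, whereas independence does.

Our starting point is an idea from auction design. Ai et al. (2026) learn reserve prices under an unknown market noise. They use logged bids to simulate experiments that were never run, estimate the noise from residuals, and delay policy updates by buffer periods. This avoids the cost of pure exploration. In a control system, every candidate matrix $w$ turns the logged transitions into residuals, and for $w=W$ these are exactly the past disturbances. They can therefore be replayed at states and actions that were never tried.

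**Our Contributions.** Three obstacles stand between this observation and a regret bound. First, a value function computed from residuals can overfit them, and we have no useful covering bound for the possible value functions. Second, least squares requires moments, and converting its error into a value error costs a factor equal to the smoothness constant $L$ of the noise. Third, without resets, every change of policy has a cost.

Our algorithm, Simulation On Residuals with Tournaments (SORT), overcomes all three. With $b$ logarithmic in $L$ and the other parameters, we prove the following.

1. For i.i.d. disturbances with an unknown law, SORT has regret $O(D(db)^{3/2}\sqrt{nT})$ (Theorem 2).
2. Regret of order $\min\{T,\ d\sqrt T\log L/\log T\}$ is unavoidable for large $L$, even when the law is known (Theorem 3).
3. If independence is weakened to $q$-wise independence, learning can require exponentially many steps (Theorem 4).

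The results concern statistical complexity. SORT is not computationally efficient.

### 1.1 Related Works

**Learning Nonlinear Systems.** Curi et al. (2020) allow sub-Gaussian noise in the episodic setting, with regret exponential in the horizon. Li et al. (2022) treat exponential families with a known base measure.

The closest single-trajectory results are those of Sukhija et al. (2024, 2025). They assume Gaussian noise and a stability condition on the policy class. Unlike us, they allow infinite-dimensional features. He et al. (2024) give general average-reward bounds in terms of the covering number of a hypothesis class, which is not polynomially controlled when the noise law is unrestricted. Sinclair et al. (2023) and Alharbi et al. (2024) exploit exogenous noise when the rest of the dynamics is known or approximately known. We know of no published single-trajectory $\sqrt T$ bound for general features and rewards when both $W$ and the noise law are unknown.

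**Dependent and Adversarial Disturbances.** Unknown linear systems can be controlled with sublinear regret under adversarial disturbances (Hazan et al., 2020). Lin et al. (2024) obtain local regret guarantees for unknown nonlinear systems under contraction assumptions. Exponential lower bounds are known for latent or adversarial transitions (Kwon et al., 2021; Tian et al., 2021). Ours holds with an observed state, additive noise of known law, and a drift that is linear in the unknown parameter.

**Techniques We Borrow.** Our planner combines the anchored iteration with recursive sampling of Lee et al. (2025) with span truncation (Bartlett and Tewari, 2009; Fruit et al., 2018). Our tests are Scheffé-type comparisons, as used by Sun et al. (2019). We adapt the counting argument of Russo and Van Roy (2013), replacing eluder independence by dissociativity (Tao and Vu, 2006). The additive masking in Theorem 4 is inspired by secure computation (Beaver, 1991).

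**Notations.** For a law $\mu$ on $\mathbb R^n$, we write $\mu g=\int g\,d\mu$, and $\mu_x$ for its translate by $x$. Total variation distance is $\mathrm{TV}$. The letter $C$ denotes absolute constants.

## 2 Preliminaries

**Dynamics.** The action set $\mathcal A$ is finite, of arbitrary size. The learner knows Borel maps $\phi:\mathbb R^n\times\mathcal A\to[-1,1]^d$ and $r:\mathbb R^n\times\mathcal A\to[0,1]$, which need not be continuous. At each time $t=1,\dots,T$, it observes $s_t$, chooses $a_t$, and earns $r_t=r(s_t,a_t)$. The next state is
$$s_{t+1}=W\phi_t+z_t,\qquad \phi_t=\phi(s_t,a_t),$$
where $W\in[-R,R]^{n\times d}$ is unknown and $s_1$ is arbitrary.

**Assumption 1.** *The $z_t$ are i.i.d. with an unknown law $F$, and $\mathrm{TV}(F_x,F)\le L\|x\|_\infty$ for all $x$.*

Any law convolved with $\mathcal N(0,\sigma^2I)$ satisfies this with $L=\sqrt n/\sigma$. Uniform laws on boxes and Cauchy laws also satisfy it. We take $LR\ge1$ without loss of generality and put $b=\log(2LRdT)$.

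**Performance Metric.** Define the Bellman operator by
$$(\mathcal Bv)(s)=\max_a\{r(s,a)+F_{W\phi(s,a)}v\}.$$
For $D\ge1$, let
$$J_D=\sup\{J:\ J+v\le\mathcal Bv\ \text{ for some Borel } v:\mathbb R^n\to[0,D]\}.$$
Then $J_D\in[0,1]$, and $J_D$ is at least the gain of every stationary policy whose Poisson equation has a solution of span at most $D$. If the average-reward optimality equation has such a solution, as is usually assumed, then $J_D$ is the optimal gain. We do not need that assumption. The regret is
$$\mathrm{Regret}(T)=TJ_D-\mathbb E\sum_{t=1}^Tr_t .$$
The learner knows $D,L,R$ and $T$.

**Lattice Systems.** A *lattice system* with parameters $B\in\mathbb N$ and $\kappa>0$ has features in $\Phi$ and its matrix in $\mathcal W$, where
$$\Phi=\{-B,\dots,B\}^d,\qquad \mathcal W=\kappa\{-B,\dots,B\}^{n\times d}.$$
Its disturbances are i.i.d. with an *arbitrary* law $F$.

We state our algorithm for lattice systems. To run it under Assumption 1, set $B=\lceil LRdT^2\rceil$ and $\kappa=R/B^2$, and replace $\phi$ by $B\phi$ rounded to the nearest integer vector.

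## 3 Independent Disturbances

### 3.1 The SORT Algorithm

Let $\Lambda=\kappa dB^2$ and $X_j=\{x\in\kappa\mathbb Z^n:\|x\|_\infty\le j\Lambda\}$. Then $w\phi\in X_1$ for all $w\in\mathcal W$ and $\phi\in\Phi$. Put
$$m=\lceil(d+1)\log_2(2TB+1)\rceil,\qquad \mathcal J=\{i/T:\ i\in\mathbb Z,\ |i|\le T\},$$
$$\iota=\log\big(8T\,|\mathcal W|\,|\mathcal J|\,|X_{4m+1}|\big).$$

The first 16 actions are arbitrary. For $N=16,32,\dots$, *epoch $N$* consists of the times $N<t\le\min\{2N,T\}$. Within it we write $\ell=\lceil\sqrt N\rceil$ and $\lambda=1+\log N$.

**Addressing Challenge 1: Planning without a Noise Model.** We run value iteration on residuals and use a fresh batch in each iteration. The iterates are anchored at the constant $D$, so successive iterates differ by less and less. Only these differences are estimated, and later batches can therefore be small.

> **Algorithm 1: Simulation on residuals, for $(w,J)\in\mathcal W\times\mathcal J$**
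>
> 1. Form $\zeta_t=s_{t+1}-w\phi_t$ for $t\le N/2$. Take consecutive batches of sizes $N_k=\lceil N/(4k\lambda)\rceil$, for $k=1,\dots,\ell$.
> 2. Set $v_0\equiv D$ on $\mathbb R^n$ and $u_0\equiv D$ on $\Phi$.
> 3. For $k=0,\dots,\ell-1$, compute
> $$c_k(s)=\mathrm{clip}_{[0,D]}\Big(\max_a\{r(s,a)+u_k(\phi(s,a))\}-J\Big),$$
> $$v_{k+1}=\frac{2D+(k+1)c_k}{k+3},$$
> $$u_{k+1}(\phi)=u_k(\phi)+\frac1{N_{k+1}}\sum_{t\in\text{batch }k+1}(v_{k+1}-v_k)(w\phi+\zeta_t).$$
> 4. Return $v^{w,J}=v_\ell$.

The batches fit, since $\sum_kN_k\le N/4+\ell\le N/2$.

The other half of the data evaluates the output. Let $\hat F^w$ be the empirical law of $s_{t+1}-w\phi_t$ over $N/2<t\le N$. Let $P^w_\phi=(\hat F^w)_{w\phi}$ be the simulated transition law, and let $P_\phi=F_{W\phi}$ be the true one. Define
$$J^w=\max_{J\in\mathcal J}\ \inf_s\Big[\max_a\{r(s,a)+P^w_{\phi(s,a)}v^{w,J}\}-v^{w,J}(s)\Big].$$
The bracket depends on $s$ only through $(r(s,a),\phi(s,a))_a$, and continuously on the rewards. The infimum may thus be taken over a fixed countable set of states.

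Let $v^w$ be a maximizing $v^{w,J}$, and let $\pi^w$ be the corresponding greedy policy. By construction, for every $s$ and $a=\pi^w(s)$,
$$J^w+v^w(s)\le r(s,a)+P^w_{\phi(s,a)}v^w. \tag{1}$$

**Addressing Challenge 2: Identification without Moments.** We compare candidates only on translates of the simulated value functions. Let
$$\mathcal G=\{v^{w,J}(\cdot+x)/D:\ w\in\mathcal W,\ J\in\mathcal J,\ x\in X_{4m}\},$$
$$\|\mu-\mu'\|=\max_{g\in\mathcal G}|\mu g-\mu'g|.$$
For each unordered pair $\{w,w'\}$ and each $\phi$, fix a test in $\mathcal G$ that attains $\|P^w_\phi-P^{w'}_\phi\|$. Writing $g_j$ for this test at $\phi_j$, define
$$S_t(w,w')=\sum_{j=N+1}^{t}\Big[\big(g_j(s_{j+1})-P^w_{\phi_j}g_j\big)^2-\big(g_j(s_{j+1})-P^{w'}_{\phi_j}g_j\big)^2\Big].$$
The surviving candidates are
$$\mathcal C_t=\{w:\ \max_{w'}S_t(w,w')\le6\iota\}.$$

**Addressing Challenge 3: No Resets.** New transitions are held in a buffer, and the policy changes only when the buffer period ends.

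> **Algorithm 2: SORT, in epoch $N$**
>
> 1. Compute $(J^w,v^w,\pi^w)$ for every $w\in\mathcal W$.
> 2. Divide the epoch into buffer periods of length $\ell$, the last possibly shorter.
> 3. In a period starting at time $t+1$, choose $w\in\mathcal C_t$ with the largest $J^w$, and follow $\pi^w$ throughout. If $\mathcal C_t$ is empty, choose any $w$.

### 3.2 Regret Bounds

**Theorem 2.** *On every lattice system, SORT satisfies $\mathrm{Regret}(T)\le CDm\sqrt{\iota T}$. Under Assumption 1, SORT with rounded features satisfies*
$$\mathrm{Regret}(T)\le C\,D\,(db)^{3/2}\sqrt{nT}.$$

*Proof.* See Appendix A.2. ∎

The first statement covers bounded integer features and parameters with no condition on $F$. For real-valued systems, the next theorem shows that a quantitative condition is needed.

**Theorem 3.** *Let $T\ge2$ and let $d,q\ge1$ be integers with $dq\le\sqrt T$. There are features, rewards and a known smooth density $F$, with $n=R=D=1$ and $L\le4\pi(64\sqrt T)^q$, such that every algorithm has, for some $W$,*
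$$\mathrm{Regret}(T)\ge dq\sqrt T/2000-1.$$

*Proof.* See Appendix A.3. ∎

Thus the exponent of $T$ in Theorem 2 is optimal, and so is the polylogarithmic form of its dependence on $L$. Taking $d=1$ and $q=\lfloor\sqrt T\rfloor$ shows that no sublinear bound holds uniformly over smooth densities.

## 4 Dependent Disturbances

Residuals recover the past disturbances whether or not these are independent. One might therefore expect Theorem 2 to survive mild dependence, especially when the joint law is known. It does not.

**Theorem 4.** *Let $q\ge8$ and $20q\le T\le2^q$. There are known features and rewards, with two actions, $n=q+4$, $d=2q+4$ and $R\le4q+1$, and a known disturbance process such that:*

1. *each $z_t$ is uniform on $[0,1)^n$;*
2. *any $q$ of the disturbances are independent;*
3. *the process consists of i.i.d. blocks of a fixed length at most $4q+1$.*

*For every algorithm there is a matrix $W$ for which its expected total reward is at least $T/2$ below that of one of $2^q$ fixed periodic action sequences.*

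*Proof.* See Appendix B. ∎

The marginal law satisfies the smoothness condition with $L=n$. At $T=2^q$, the quantities $n,d,b$ and the block length are all $O(q)$. Hence no bound of the form $\mathrm{poly}(q)\,T^{1-c}$, with $c>0$, is possible.

By averaging, the theorem also holds for some fixed disturbance sequence. So nonstochastic control of unknown systems in this model has no regret bound that is polynomial in the dimensions and in the logarithm of the number of policies, and of order $T^{1-c}$.

## 5 Proof Sketch

### 5.1 Regret Decomposition

Fix an epoch of a lattice system, and let $w_t$ be the candidate used at time $t$. Define its prediction error by
$$e^w(\phi)=|P^w_\phi v^w-P_\phi v^w|/D\in[0,1].$$
The regret has three sources:

1. $\Delta_1=\sum_t(J_D-J^{w_t})$, from imperfect planning;
2. $\Delta_2=D\sum_te^{w_t}(\phi_t)$, from wrong predictions;
3. $\Delta_3=D\ell$, from changes of policy.

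**Proposition 5.** *In each epoch, $\mathbb E\sum_t(J_D-r_t)\le\mathbb E[\Delta_1+\Delta_2+\Delta_3]$.*

*Proof.* By (1),
$$r_t\ge J^{w_t}+v^{w_t}(s_t)-P_{\phi_t}v^{w_t}-De^{w_t}(\phi_t).$$
The term $P_{\phi_t}v^{w_t}$ is the conditional expectation of $v^{w_t}(s_{t+1})$. After this substitution, the value terms telescope to at least $-D$ in each buffer period. There are at most $\ell$ periods. ∎

### 5.2 Proof Techniques

**Step 1: Show that simulation is optimistic.** For $w=W$, the sampling errors in Algorithm 1 form a martingale with small increments. This gives $J^W\ge J_D-\tilde O(D\sqrt{\iota/N})$ (Lemmas 7 and 8).

**Step 2: Control errors on past data.** The true matrix survives the tournament, and every survivor predicts past transitions well (Lemma 9).

**Step 3: Transfer errors to new features.** For irregular noise, accuracy need not extend to real linear combinations of features. It does extend to signed sums, because translations compose (Lemma 10). By the pigeonhole principle, most features are short signed sums of earlier ones in many disjoint ways (Lemma 11).

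**Step 4: Hide the parameter under dependent noise.** For Theorem 4, the system evaluates a polynomial in $W$ by Horner's rule. Every intermediate value is masked by fresh noise. One dependent disturbance then cancels the masks and reveals only whether the learner has guessed $W$ exactly.

## 6 Conclusion and Discussion

A linearly parameterized nonlinear system can be controlled with $\sqrt T$ regret on one trajectory under essentially any i.i.d. disturbance law. Limited independence does not suffice.

Several questions remain. Our upper and lower bounds differ by a factor of $D\sqrt{ndb}$, up to logarithms in $T$ and $d$. It is open whether ordinary planning oracles suffice to implement the method. Finally, Theorem 4 uses discontinuous features, which the model permits, and it leaves open what is possible for smooth contractive systems.

## Appendix A Omitted Proofs in Section 3

### A.1 Useful Lemmas for Proving Theorem 2

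The lemmas below are proved in Appendix C.

**Lemma 6.** *Under Assumption 1, there is a lattice system with the rounded features and the same $F$ such that the regret of SORT on the original system exceeds its regret on the lattice system by at most $1+D$.*

The remaining lemmas concern one epoch of a lattice system. Write
$$\varepsilon=\sqrt{\iota/N},\qquad \varepsilon_1=6D\lambda\varepsilon,\qquad \rho^w(\phi)=\|P^w_\phi-P_\phi\|.$$
Define $c_\ell$ and $v_{\ell+1}$ by the formulas of Algorithm 1.

**Lemma 7.** *For all inputs and data, $0\le v_k\le D$ and $\|v_k-v_{k-1}\|_\infty\le2D/(k+2)$. Moreover, $v_\ell\le c_\ell+4D/\ell$.*

**Lemma 8.** *Suppose $\varepsilon_1\le1$. With probability at least $1-1/(2T)$,*
$$\max_{\phi\in\Phi}\rho^W(\phi)\le\varepsilon\quad\text{and}\quad J^W\ge J_D-19D\lambda\varepsilon.$$

**Lemma 9.** *Outside an event of probability at most $1/(2T)$, the bound $\max_\phi\rho^W(\phi)\le\varepsilon$ implies the following for all $t$ in the epoch: $W\in\mathcal C_t$, and every $w\in\mathcal C_t$ satisfies*
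$$\sum_{j=N+1}^t\rho^w(\phi_j)^2\le50\iota. \tag{2}$$

**Lemma 10.** *Let $\phi,\psi_1,\dots,\psi_k,\psi'_1,\dots,\psi'_{k-1}\in\Phi$, with $k\le m$ and $\phi=\sum_i\psi_i-\sum_i\psi'_i$. Then, for every $w$,*
$$e^w(\phi)\le\sum_{i=1}^k\rho^w(\psi_i)+\sum_{i=1}^{k-1}\rho^w(\psi'_i).$$

**Lemma 11.** *If each selected candidate satisfies (2) when it is selected, then*
$$\sum_te^{w_t}(\phi_t)\le m(\ell+1)+15m\sqrt{\iota N}.$$

### A.2 Proof of Theorem 2

Consider a lattice system. If $\varepsilon_1>1$, the regret of the epoch is at most $N\le6D\lambda\sqrt{\iota N}$.

Otherwise, the conclusions of Lemmas 8 and 9 hold together with probability at least $1-1/T$. On this event $W$ is always available, so $J^{w_t}\ge J^W$. Lemmas 8 and 11 then give
$$\Delta_1\le19D\lambda\sqrt{\iota N},\qquad \Delta_2\le Dm(\ell+1)+15Dm\sqrt{\iota N}.$$
Off this event, $J^w\ge-D$ gives $\Delta_1+\Delta_2\le3DN$, which contributes at most $3D$ in expectation.

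Since $\lambda\le m$, Proposition 5 bounds the regret of the epoch by $CDm\sqrt{\iota N}$. Summing over $N=16,32,\dots$ proves the first claim.

For the second claim, note that $\log B=O(b)$ and
$$|\mathcal W|=(2B+1)^{nd},\qquad |X_j|=(2jdB^2+1)^n.$$
Thus $m=O(db)$ and $\iota=O(ndb)$. Lemma 6 completes the proof. ∎

### A.3 Proof of Theorem 3

**Construction.** Let $M=32\lceil\sqrt T\rceil$ and $\Omega=4\pi M^q$. Let $F$ have the even density
$$f(z)\propto e^{-z^2/2+G(\Omega z)},\qquad G(u)=\log(1+\tfrac12\cos u).$$
We have $|G'|\le1$, $|G''|\le3$ and $\mathbb E|z|\le3/2$. Hence we may take $L=\Omega$, because $\frac12\int|f'|\le\Omega$.

Actions $a$ and hidden parameters $\theta$ lie in $\{\pm1\}^{d\times q}$. Put
$$\phi_i(s,a)=\sum_{j=1}^qa_{ij}M^{-j},\qquad W_i=\frac{2\pi}\Omega\sum_{j=1}^q\theta_{ij}M^{j-1},$$
$$r(s,a)=\frac{1+\sin\Omega s}2.$$
Modulo $2\pi$, the phase $\Omega W\phi$ equals
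$$\alpha_\theta(a)=2\pi\sum_{i,j}a_{ij}k_{ij},\qquad k_{ij}=\sum_{j'\le j}\theta_{ij'}M^{j'-1-j}.$$
Here $\theta_{ij}k_{ij}\ge1/(2M)$ and $|k_{ij}|\le1/(M-1)$. In particular, $|\alpha_\theta(a)|<\pi/3$.

**Cost of an error.** By symmetry, the expected next reward is $\frac12+\frac\eta2\sin\alpha_\theta(a)$, where $\eta=\mathbb E\cos\Omega z$. Under the standard Gaussian law, $\mathbb E\cos\Omega z\ge0$ and $\mathbb E\cos^2\Omega z\ge1/2$. This gives $\eta\ge(1/4)/(3/2)=1/6$.

Taking $v(s)=(1+\sin\Omega s)/2$ shows that $J_1$ is at least the mean reward of the action $\theta$. The derivative of $\sin$ is at least $1/2$ on the relevant interval. So each coordinate in which $a$ differs from $\theta$ costs at least $\pi/(12M)$.

**Information.** If $\Omega x\equiv\alpha\pmod{2\pi}$, then Taylor's theorem and the evenness of $f$ give
$$\mathbb E[\log f(z)-\log f(z+x)]\le x^2/2+3\alpha^2/2.$$
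Flipping one coordinate of $\theta$ changes $W\phi$ by at most $1/M$. It changes $\alpha_\theta(a)$ by at most $4\pi/(M-1)\le13/M$. The two transcripts therefore have KL divergence at most $254T/M^2\le1/4$, and total variation at most $1/2$ by Pinsker's inequality.

For uniform $\theta$, each coordinate of each action is consequently wrong with probability at least $1/4$. Using $M\le64\sqrt T$, the average regret is at least
$$(T-1)\cdot\frac{dq}4\cdot\frac\pi{12M}-1\ge\frac{dq\sqrt T}{2000}-1.\qquad∎$$

## Appendix B Omitted Proof in Section 4

Choose a prime $p$ with $q<p\le2q$. Put $H=p+2q+1$ and $M=(q+1)T^2$. The hidden parameter is $\theta\in\{0,1\}^q$. Time is divided into cycles of $H$ steps, indexed within a cycle by $h=-q,\dots,p+q$. The initial state is zero.

**Memory coordinates.** We use $q+3$ coordinates to store a guess $a\in\{0,1\}^q$, the clock $h+q$, a number $x\in\mathbb F_p$, and a binary flag. Each stored value lies in $\{0,\dots,H-1\}$.

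Each of these coordinates has one feature, equal to its next value divided by $H$, with weight $H$. Its disturbance is independent and uniform on $[0,1)$, so the stored value is recovered by taking the floor. The reward is the flag. On states that encode no valid memory, features and rewards are zero.

**The work coordinate.** The last coordinate $s^\circ$ has the *reading* $\lfloor pMs^\circ\rfloor\bmod p$. Its features are $e_0/p,\dots,e_q/p$, where the $e_j\in\{0,\dots,p-1\}$ are known functions of the memory and the reading. Their weights are $1/M,\theta_1/M,\dots,\theta_q/M$. Thus its drift is $g/(pM)$, where
$$g=e_0+\sum_j\theta_je_j.$$
Its disturbance is $(\xi+pU+\upsilon)/(pM)$. Here $\xi\in\{0,\dots,p-1\}$ is specified below. The variables $U$ and $\upsilon$ are fresh and uniform on $\{0,\dots,M-1\}$ and $[0,1)$, respectively.

The next reading is $g+\xi\bmod p$. We can therefore add any shift in $\mathbb F_p$ that is affine in $\theta$, with coefficients determined by the memory and the current reading.

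**One cycle.** All arithmetic in this paragraph and the next is in $\mathbb F_p$. The Hamming distance
$$\tau=\sum_ja_j+\sum_j\theta_j(1-2a_j)$$
is affine in $\theta$. Define $\gamma_1(x),\dots,\gamma_p(x)$ by the polynomial identity
$$\sum_{h=1}^p\gamma_h(x)\mu^{p-h}=1-(x-\mu)^{p-1}.$$
Let $y_h$ be the reading produced by step $h$.

| Step | Memory update, besides the clock | Shift |
|---|---|---|
| $-q\le h<0$ | Store the action as $a_{h+q+1}$. At $h=-q$, also set the flag to $\mathbf 1\{\text{reading}=1\}$. | $0$ |
| $h=0$ | None | $\tau$ |
| $h=1$ | Store the current reading $y_0$ as $x$. | $\gamma_1(y_0)$ |
| $2\le h\le p$ | None | $(x-\tau)y_{h-1}+\gamma_h(x)$ |
| $p<h\le p+q$ | None | $y_{h-1}$ |

Independently in each cycle, draw $(\xi_{-q},\dots,\xi_{p+q})$ uniformly subject to
$$\sum_{h=1}^p\xi_h\xi_0^{\,p-h}+\sum_{h=p+1}^{p+q}\xi_h=0,\qquad\text{with }0^0=1. \tag{3}$$
Each of the $q+1$ variables $\xi_p,\dots,\xi_{p+q}$ has coefficient one. Deleting any one of them leaves independent uniform variables. This proves properties 1–3.

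Since $x=\tau+\xi_0$, we have $y_h=\xi_0y_{h-1}+\gamma_h(x)+\xi_h$ for $2\le h\le p$. Unrolling this recursion gives
$$y_p=\sum_{h=1}^p\xi_h\xi_0^{\,p-h}+1-\tau^{p-1}.$$
By (3), Fermat's little theorem and $q<p$,
$$y_{p+q}=1-\tau^{p-1}=\mathbf 1\{a=\theta\}.$$
A correct guess thus earns reward one for $H$ steps, and a wrong guess earns nothing. Repeatedly entering $\theta$ earns at least $T-H-1$ for every realization of the disturbances.

**What the learner observes.** Each of the first $H-1$ readings in a cycle contains a fresh uniform mask. Given the past and $\theta$, it is therefore uniform.

Apart from its reading and $\upsilon$, the work coordinate reveals only $U+\lfloor(g+\xi)/p\rfloor$. The second summand lies between $0$ and $q+1$. Replacing this quantity by a fresh uniform variable on $\{0,\dots,M-1\}$ at every step changes the law of the transcript by at most $T(q+1)/M=1/T$ in total variation. It thus changes the expected total reward by at most one.

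The modified transcript can be generated from randomness independent of $\theta$ together with the answers to one equality query per cycle. For uniform $\theta$, the $k$th guess is then correct with probability at most $k2^{-q}$. The learner's expected reward in the original system is at most
$$1+H\sum_{k\le T/H}k2^{-q}\le1+\frac{T^2}{H2^q}\le1+\frac T4.$$
Since $H+2\le5q\le T/4$, its expected shortfall is at least $T/2$ for some $\theta$. ∎

## Appendix C Proofs of the Lemmas in Appendix A

### C.1 Proof of Lemma 6

Let $\bar\phi$ be the rounded features, and let $\bar W\in\mathcal W$ be nearest to $W/B$ in each entry. Then
$$\|W\phi-\bar W\bar\phi\|_\infty\le d\Big(\frac RB\cdot\frac12+\frac R{2B^2}\cdot B\Big)=\frac{dR}B.$$
The two transition kernels are therefore within $1/T^2$ in total variation.

The transcripts are within $1/T$, so the expected total rewards differ by at most one. Any pair $(J,v)$ feasible in the definition of $J_D$ gives the feasible pair $(J-D/T^2,v)$ for the lattice system. The benchmark $TJ_D$ therefore drops by at most $D$. ∎

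### C.2 Proof of Lemma 7

Each $v_{k+1}$ is a convex combination of $D$ and $c_k$, so it lies in $[0,D]$. Put $\beta_k=k/(k+2)$ and $\delta_k=\|v_k-v_{k-1}\|_\infty$. Then $D-v_{k+1}=\beta_{k+1}(D-c_k)$, and $\delta_1\le D/3$.

Averaging, maximizing and clipping are nonexpansive, so
$$\|c_k-c_{k-1}\|_\infty\le\|u_k-u_{k-1}\|_\infty\le\delta_k.$$
For $k\ge1$,
$$v_{k+1}-v_k=\beta_k(c_k-c_{k-1})-(\beta_{k+1}-\beta_k)(D-c_k).$$
By induction,
$$\delta_{k+1}\le\frac k{k+2}\cdot\frac{2D}{k+2}+\frac{2D}{(k+2)(k+3)}\le\frac{2D}{k+3}.$$
Finally,
$$v_\ell-c_\ell\le\delta_{\ell+1}+(1-\beta_{\ell+1})D\le\frac{4D}{\ell+3}.\qquad∎$$

### C.3 Proof of Lemma 8

**Evaluation.** All functions $v^{w,J}$ are determined by the first $N/2$ transitions. The law $\hat F^W$ is the empirical law of the next $N/2$ disturbances, which are independent of those transitions.

Apply Hoeffding's inequality to every $v^{w,J}(\cdot+x)/D$ with $x\in X_{4m+1}$. Since $W\phi\in X_1$, we obtain $\max_\phi\rho^W(\phi)\le\varepsilon$, except with probability
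$$2|\mathcal W||\mathcal J||X_{4m+1}|e^{-\iota}\le1/(4T).$$

**Sampling error.** Fix $J^\circ\ge\max\{0,J_D-1/T\}$ and $v^\circ:\mathbb R^n\to[0,D]$ with $J^\circ+v^\circ\le\mathcal Bv^\circ$. Because $\varepsilon_1\le1$, there is a $J\in\mathcal J$ with
$$J^\circ-\varepsilon_1-1/T\le J\le J^\circ-\varepsilon_1.$$
Consider Algorithm 1 on $(W,J)$. Its residuals are the true disturbances, and $v_k-v_{k-1}$ is determined before batch $k$.

For fixed $\phi$, the error $u_k(\phi)-P_\phi v_k$ is therefore a martingale observed at the ends of the batches. By Lemma 7, each increment in batch $k$ lies in a predictable interval of length at most $4D/(kN_k)$. The squared lengths sum to at most
$$\sum_{k\le\ell}\frac{16D^2}{k^2N_k}\le\frac{64D^2\lambda^2}N.$$
The maximal Azuma–Hoeffding inequality and a union bound give
$$|u_k(\phi)-P_\phi v_k|\le\varepsilon_1\quad\text{for all }k\le\ell,\ \phi\in\Phi,$$
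except with probability $2|\Phi|e^{-\iota}\le1/(4T)$.

**Optimism.** Assume both events hold. We show by induction that $v_k\ge v^\circ$, which is clear for $k=0$. If it holds for $k$, then
$$\max_a\{r+u_k\}-J\ \ge\ \mathcal Bv_k-\varepsilon_1-J\ \ge\ \mathcal Bv^\circ-J^\circ\ \ge\ v^\circ\ \ge\ 0.$$
Hence $c_k\ge v^\circ$ and $v_{k+1}\ge v^\circ$. The display also shows that clipping at zero never occurs, so $c_\ell\le\mathcal Bv_\ell+\varepsilon_1-J$.

Lemma 7 now gives $\mathcal Bv_\ell-v_\ell\ge J-\varepsilon_1-4D/\ell$. Replacing $P_\phi$ by $P^W_\phi$ costs at most $D\varepsilon$. Therefore
$$J^W\ge J_D-\frac2T-2\varepsilon_1-\frac{4D}\ell-D\varepsilon\ge J_D-19D\lambda\varepsilon.\qquad∎$$

### C.4 Proof of Lemma 9

Fix $w$, and let $g_j$ be the tests for the pair $\{w,W\}$. Put
$$\delta_j=P^w_{\phi_j}g_j-P^W_{\phi_j}g_j,\qquad \chi_j=g_j(s_{j+1})-P_{\phi_j}g_j.$$
The variable $\delta_j$ is known before $z_j$ is drawn. The variable $\chi_j$ is conditionally centered and lies in a predictable interval of length one.

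By Hoeffding's lemma, $\exp\sum_j(\delta_j\chi_j-\delta_j^2/8)$ is a supermartingale. Ville's inequality and a union bound show that, except with probability $|\mathcal W|e^{-\iota}\le1/(2T)$,
$$\sum_{j\le t}\delta_j\chi_j\le\frac18\sum_{j\le t}\delta_j^2+\iota\quad\text{for all }w\text{ and }t.$$
Here the sums begin at $N+1$.

The $j$th term of $S_t(w,W)$ equals
$$\delta_j^2+2\delta_j\big(P^W_{\phi_j}g_j-P_{\phi_j}g_j\big)-2\delta_j\chi_j.$$
When $\max_\phi\rho^W(\phi)\le\varepsilon$, this is at least $\frac34\delta_j^2-4\varepsilon^2-2\delta_j\chi_j$. Since $N\varepsilon^2=\iota$,
$$S_t(w,W)\ge\frac12\sum_{j\le t}\delta_j^2-6\iota.$$

It follows that $S_t(W,w)=-S_t(w,W)\le6\iota$ for every $w$, so $W\in\mathcal C_t$. If $w\in\mathcal C_t$, it also follows that $\sum_j\delta_j^2\le24\iota$. By the choice of $g_j$, we have $\rho^w(\phi_j)\le|\delta_j|+\varepsilon$. Squaring and summing proves (2). ∎

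### C.5 Proof of Lemma 10

Let $g=v^w/D$ and $E=W-w$. Define $\hat u(x)=(\hat F^w)_xg$ and $u(x)=F_xg$.

For $x\in X_{4m-1}$ and $\psi\in\Phi$, the function $g(\cdot+x-w\psi)$ belongs to $\mathcal G$. Its means under $P^w_\psi$ and $P_\psi$ are $\hat u(x)$ and $u(x+E\psi)$. Hence
$$|\hat u(x)-u(x+E\psi)|\le\rho^w(\psi). \tag{4}$$

Put $x_0=w\phi$ and $x_i=x_{i-1}+E(\psi_i-\psi'_i)$ for $1\le i<k$. Each step has norm at most $4\Lambda$, so all these points lie in $X_{4m-1}$. Since $x_{i-1}+E\psi_i=x_i+E\psi'_i$, two applications of (4) give
$$|\hat u(x_{i-1})-\hat u(x_i)|\le\rho^w(\psi_i)+\rho^w(\psi'_i).$$
Also $x_{k-1}+E\psi_k=W\phi$, so (4) gives
$$|\hat u(x_{k-1})-u(W\phi)|\le\rho^w(\psi_k).$$
Adding these inequalities bounds $e^w(\phi)=|\hat u(x_0)-u(W\phi)|$ as claimed. ∎

### C.6 Proof of Lemma 11

Say that a set $I$ of times *spans* $\phi$ if $\phi=\sum_{i\in I}\sigma_i\phi_i$ for some $\sigma_i\in\{-1,0,1\}$ with $\sum_i\sigma_i=1$. Process the times of the epoch in order. Place $t$ in the first bucket that does not currently span $\phi_t$, opening a new bucket if necessary.

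**Each bucket contains at most $m$ times.** Suppose two distinct subsets of a bucket had the same size and the same feature sum. After removing their common elements, the feature at the latest remaining time would be spanned by earlier times in that bucket. This is impossible. A bucket of size $l\le T$ therefore satisfies
$$2^l\le(l+1)(2lB+1)^d\le(2TB+1)^{d+1},$$
and so $l\le m$.

**Later buckets have smaller errors.** Suppose $t$ enters bucket $j_t+1$, with $j_t>\ell$. Each of the first $j_t$ buckets spans $\phi_t$. Fewer than $\ell$ earlier times belong to the current buffer period. Hence at least $j_t-\ell$ of these buckets contain only times from completed periods.

Apply Lemma 10 to $j_t-\ell$ such buckets and add the inequalities. At most $m(j_t-\ell)$ distinct times occur, all covered by (2) for $w_t$. By the Cauchy–Schwarz inequality,
$$e^{w_t}(\phi_t)\le\sqrt{\frac{50\iota m}{j_t-\ell}}.$$

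**Summation.** At most $m(\ell+1)$ times have $j_t\le\ell$, and each contributes at most one. Order the other times by $j_t$. The $i$th of them has $j_t-\ell\ge i/m$, so together they contribute at most
$$m\sqrt{50\iota}\sum_{i\le N}i^{-1/2}\le15m\sqrt{\iota N}.\qquad∎$$

## References

- R. Ai, B. Lyu, Z. Wang, Z. Yang, and M. I. Jordan. A reinforcement learning approach in multi-phase second-price auction design. *JMLR*, 2026. arXiv:2210.10278.
- M. Alharbi, M. Roozbehani, and M. Dahleh. Sample efficient reinforcement learning with partial dynamics knowledge. *AAAI*, 2024.
- P. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*, 2009.
- D. Beaver. Efficient multiparty protocols using circuit randomization. *CRYPTO*, 1991.
- S. Curi, F. Berkenkamp, and A. Krause. Efficient model-based reinforcement learning through optimistic policy search and planning. *NeurIPS*, 2020.
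- R. Fruit, M. Pirotta, A. Lazaric, and R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*, 2018.
- E. Hazan, S. Kakade, and K. Singh. The nonstochastic control problem. *ALT*, 2020.
- J. He, H. Zhong, and Z. Yang. Sample-efficient learning of infinite-horizon average-reward MDPs with general function approximation. *ICLR*, 2024.
- S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.
- J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor. RL for latent MDPs: Regret guarantees and a lower bound. *NeurIPS*, 2021.
- J. Lee, M. Bravo, and R. Cominetti. Near-optimal sample complexity for MDPs via anchoring. *ICML*, 2025.
- G. Li, J. Li, A. Kabra, N. Srebro, Z. Wang, and Z. Yang. Exponential family model-based reinforcement learning via score matching. *NeurIPS*, 2022.
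- Y. Lin et al. Online policy optimization in unknown nonlinear systems. *COLT*, 2024.
- H. Mania, M. I. Jordan, and B. Recht. Active learning for nonlinear system identification with guarantees. *JMLR*, 2022.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- S. Sinclair et al. Hindsight learning for MDPs with exogenous inputs. *ICML*, 2023.
- B. Sukhija, L. Treven, F. Dörfler, S. Coros, and A. Krause. NeoRL: Efficient exploration for nonepisodic RL. *NeurIPS*, 2024.
- B. Sukhija, L. Treven, C. Sferrazza, F. Dörfler, P. Abbeel, and A. Krause. SOMBRL: Scalable and optimistic model-based RL. *NeurIPS*, 2025.
- W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*, 2019.
- T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.
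- Y. Tian, Y. Wang, T. Yu, and S. Sra. Online learning in unknown Markov games. *ICML*, 2021.
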